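# Tight Approximation Thresholds for Many Objectives Combined into One, Given an FPTAS for k Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a combinatorial problem has a fully polynomial-time approximation scheme (FPTAS) for the Pareto-optimal frontier of any $k$ nonnegative linear objectives. We determine what this implies for optimizing a function $h$ of $m$ such objectives, where $k$ and $m$ are fixed and $h$ is monotone, of polynomial growth, and efficiently evaluable. The answer is a geometric quantity $\rho_k(h)$, defined for minimization and for maximization. The ratio $(1+\epsilon)\rho_k(h)$ can always be achieved. Conversely, for each $k$ and each sense of optimization we construct one problem that has an FPTAS for $k$ objectives and for which, for every $h$, every constant ratio below $\rho_k(h)$ is NP-hard. Unless P = NP, the number of objectives therefore defines a strict hierarchy. The threshold is $\lceil m/k\rceil$ for min-max objectives, and it is infinite for max-min objectives with $m>k$. For robust weighted objectives with weights in the simplex, it equals one exactly when $k$ is at least the nonnegative rank of the weight set.

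*Subject classifications*: analysis of algorithms; computational complexity; combinatorial optimization; multiple criteria.

## 1. Introduction

Many algorithms in multiobjective optimization are designed for two objectives and later extended to any fixed number. Suppose, for example, that we can approximate the trade-off curve between any two nonnegative linear costs over a set $X\subseteq\{0,1\}^d$, and that we now want to minimize the largest of three costs. If $X$ consists of the spanning trees or the perfect matchings of a graph, two objectives can simulate any fixed number of them (§8). Is this always so? If not, what is an algorithm for two objectives worth when there are three?

Mittal and Schulz (2013a) gave an FPTAS for minimizing $h(f_1(x),\dots,f_m(x))$ for a broad class of monotone functions $h$. Their scheme searches an approximate Pareto-optimal frontier of all $m$ objectives, whatever $h$ is. They also point out that several earlier techniques stop at two functions. This raises the question of how many objectives one must really be able to handle at once in order to optimize a given $h$, and what is lost with fewer.

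This paper answers that question for the functions in their class. Call a problem *$k$-tractable* if it has an FPTAS for the Pareto-optimal frontier of any $k$ nonnegative linear objectives. For minimization, let

$$\rho_k(h)=\sup_{y>0}\ \inf_{A\in\mathbb R_+^{k\times m}}\ \sup\left\{\frac{h(z)}{h(y)}:\ z>0,\ Az\le Ay\right\}.\tag{1}$$

If $h$ can be evaluated efficiently, every $k$-tractable problem admits a $(1+\epsilon)\rho_k(h)$-approximation. Our main result is that no polynomial-time algorithm does better in general, unless P = NP. A single $k$-tractable problem witnesses this for all $m$ and all $h$. The same holds for maximization, with the ratio and the inequality in (1) reversed.

The hard problems are constructed for this purpose. They determine what follows from $k$-tractability alone, and a particular problem with more structure may of course be easier.

### 1.1. Examples of Thresholds

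**1.1.1. Min-Max, Norm, and Max-Min Objectives.** For minimizing the largest of $m$ costs, the threshold is $\lceil m/k\rceil$. An FPTAS for 100 objectives thus guarantees the ratio $2+\epsilon$ for 200 objectives, and no ratio below 2 even for 101. For the $l_p$ norm the threshold is $(m/k)^{1-1/p}$ when $k$ divides $m$. We determine it up to an additive one for every monotone symmetric norm. For maximizing the minimum or the product of $k+1$ utilities, no constant ratio is guaranteed (§5).

**1.1.2. Products and Sums of Products.** In minimization, $\rho_1(h)=1$ holds exactly when $h$ is quasi-concave, as a product is. For a sum of $s$ products of $p\ge2$ objectives each, with no objective repeated, the threshold is one exactly when $k\ge s$. The number of factors plays no role in this condition (§6).

**1.1.3. Robust Weighted Objectives.** Let $h(y)=\max_{w\in W}w^Ty$, where $W$ is a compact subset of the simplex. The threshold is one exactly when $W$ lies in a cone generated by $k$ nonnegative vectors. The number of objectives needed is therefore the nonnegative rank of $W$, which is not bounded in terms of its dimension. We exhibit a two-dimensional disc of weights that needs $\Theta(\log m)$ objectives (§7).

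### 1.2. Related Work

Papadimitriou and Yannakakis (2000) proved that a pseudo-polynomial algorithm for the exact version of a problem makes it $k$-tractable for every $k$. They also proved that minimum $s$-$t$ cut is not 2-tractable unless P = NP, which separates one objective from two. We know of no earlier separation of $k$ objectives from $k+1$ for any $k\ge2$. The differences between two and three objectives found by Vassilvitskii and Yannakakis (2005) concern the size of an approximate frontier.

Most related results concern $k=1$. Weighted sums approximate an $m$-objective minimization problem within $m+\epsilon$ (Glaßer et al. 2010; see also Büsing et al. 2012). Bazgan et al. (2022) show that optimal solutions of weighted sums can do no better, and Helfrich et al. (2024) study other scalarizations in the same way. Glaßer et al. (2010) show that such transfers from one objective fail for maximization unless P = NP. Buchheim (2020) proves oracle lower bounds for solving robust problems exactly. That linear optimization suffices for monotone quasi-concave minimization is known from Goyal and Ravi (2013) and Mittal and Schulz (2013b), and is closely related to the convex Pareto curves of Diakonikolas and Yannakakis (2008).

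For $k>1$, the closest work is that of Chassein and Goerigk (2016), who average $m$ scenarios in $k$ equal groups and lose a factor $m/k$ for min-max problems. Chassein et al. (2018) extend this to ordered weighted averages. Both papers give instances on which their aggregation attains its bound. Our upper bounds for norms use their grouping idea. Our lower bounds hold for all polynomial-time algorithms, including those that call the $k$-objective FPTAS adaptively on costs unrelated to the given ones.

Our construction hides a satisfying assignment in a list-decodable code. This idea is due to Dobzinski and Vondrák (2012), who used it to turn oracle lower bounds for submodular optimization into computational ones. Here the main difficulty is to keep the resulting problem easy for *every* choice of $k$ objectives.

### 1.3. Overview of the Approach

After the definitions in §2, we give the algorithm in §3. It enumerates the matrix $A$ in (1) on a grid. The hardness proof in §4 has three stages:

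1. Turn (1) into a finite set of bad vectors $z$, at least one of which approximately satisfies $Az\le Ay$ for each $A$.
2. Build a feasible set from *decoys*, which are constrained only by cardinalities derived from these vectors, and from Reed–Solomon encodings of the satisfying assignments of a formula.
3. Show that, under any $k$ objectives, each encoding is either found by list decoding or dominated by a decoy, whereas under $h$ it is much better than every decoy.

We evaluate the threshold in §§5–7. In §8 we record two settings in which two objectives are as good as any fixed number.

## 2. Preliminaries on Multiobjective Optimization

Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. A *problem* $\Pi$ has a polynomial-time recognizable set of instances. Each instance $\pi$ describes a nonempty set $X\subseteq\{0,1\}^d$ with $d\le|\pi|$. We identify sets with their incidence vectors. A problem also has a *sense*, minimization or maximization, which applies to all of its objectives. Approximation ratios are at least one in both senses.

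**Definition 2.1.** Let $C\in\mathbb Q_+^{k\times d}$ and $\epsilon\in(0,1]$. A set $P\subseteq X$ is an *$\epsilon$-approximate Pareto-optimal frontier* for $C$ if every $x\in X$ has an $x'\in P$ with $Cx'\le(1+\epsilon)Cx$ (minimization) or $Cx'\ge Cx/(1+\epsilon)$ (maximization). The problem is *$k$-tractable* if such a set can be computed, for every $\pi$, $C$, and $\epsilon$, in time polynomial in the input size and $1/\epsilon$.

These inequalities persist when nonnegative constants are added to the objectives. Frontiers for affine objectives with nonnegative coefficients are therefore available as well.

**Definition 2.2.** A function $h\colon\mathbb R^m_{>0}\to\mathbb R_{>0}$ is *admissible* if it is nondecreasing in each argument and there is a constant $c>0$ with $h(\lambda y)\le\lambda^ch(y)$ for all $y$ and all $\lambda>1$. It is *evaluable* if $h(y)$ can be computed within a factor $1+\epsilon$ in time polynomial in $1/\epsilon$ and the size of the rational vector $y$.

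Admissibility consists of the two conditions of Mittal and Schulz (2013a, §3). It implies continuity, since $y/\lambda\le y'\le\lambda y$ gives $\lambda^{-c}h(y)\le h(y')\le\lambda^ch(y)$.

An instance of $\Pi(h)$ consists of an instance of $\Pi$ and affine functions $f=(f_1,\dots,f_m)$ that have nonnegative rational coefficients and are positive on $X$. The goal is to optimize $h(f(x))$ over $X$ in the sense of $\Pi$. The function $h$ and the numbers $k$ and $m$ are fixed.

**Definition 2.3.** For $A\in\mathbb R_+^{k\times m}$ and $y>0$, let

$$R(A,y)=\begin{cases}\sup\{h(z)/h(y):z>0,\ Az\le Ay\}&\text{for minimization,}\\ \sup\{h(y)/h(z):z>0,\ Az\ge Ay\}&\text{for maximization.}\end{cases}$$

The *threshold* of $h$ is $\rho_k(h)=\sup_y\inf_AR(A,y)$. The *width* of $h$ is the least $k\ge1$ with $\rho_k(h)=1$.

We have $\rho_1(h)\ge\rho_2(h)\ge\dots\ge\rho_m(h)=1$, where the equality comes from the identity matrix. Two simplifications will be used repeatedly. First, we may assume $Ay=\mathbf 1$, because neither replacing a zero row nor scaling a row increases $R(A,y)$. Second, if $h$ extends continuously to $\mathbb R_+^m$, we may allow $z\ge0$, because $(1-\eta)z+\eta y$ is then positive and feasible for $0<\eta<1$.

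**Lemma 2.4.** *Let $h$ be admissible. Then $\rho_k(h)=1$ if and only if every $y>0$ has a matrix $A\in\mathbb R_+^{k\times m}$ with $Ay=\mathbf 1$ and $R(A,y)=1$.*

*Proof.* Only necessity needs an argument. Choose matrices $A^\nu$ with $A^\nu y=\mathbf 1$ and $R(A^\nu,y)\to1$. They lie in a compact set, so we may assume $A^\nu\to A$. For minimization, let $z>0$ satisfy $Az\le\mathbf 1$ and let $0<\lambda<1$. For large $\nu$ we have $A^\nu(\lambda z)\le\mathbf 1$, and hence $h(\lambda z)\le R(A^\nu,y)h(y)$. Letting $\nu\to\infty$ and then $\lambda\to1$ gives $h(z)\le h(y)$. For maximization, take $\lambda>1$. □

## 3. The General Approximation Algorithm

Fix an instance of $\Pi(h)$ and $\epsilon\in(0,1]$, and let $L=\lceil4m/\epsilon\rceil$. Let $V$ be the set of vectors in $\mathbb R^m$ whose entries are integer powers of two between half the smallest positive coefficient of $f$ and the sum of all coefficients of $f$. Constant terms count as coefficients. Define

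$$\mathcal B=\left\{\tfrac1L\,G\operatorname{diag}(v)^{-1}:\ G\in\{0,\dots,L\}^{k\times m},\ v\in V\right\}.$$

**Lemma 3.1.** *Let $y\in f(X)$ and let $A\in\mathbb R_+^{k\times m}$ satisfy $Ay=\mathbf 1$. There are $B,B'\in\mathcal B$ with $B'\le A\le B$, $By\le(1+\epsilon)\mathbf 1$, and $B'y\ge\mathbf 1/(1+\epsilon)$.*

*Proof.* Choose $v\in V$ with $v\le y\le2v$. The numbers $LA_{ji}v_i$ lie in $[0,L]$. Rounding them up defines $B$, and rounding them down defines $B'$. Each entry of $Ay$ changes by at most $\sum_iy_i/(Lv_i)\le\epsilon/2$, and $1-\epsilon/2\ge1/(1+\epsilon)$. □

For each $B\in\mathcal B$, take an $\epsilon$-approximate Pareto-optimal frontier for the $k$ objectives $Bf(x)$. Let $P$ be the union of these frontiers. This set does not depend on $h$.

**Lemma 3.2.** *For every admissible $h$ with $\rho_k(h)<\infty$, the set $P$ contains a $(1+\epsilon)^{2c+1}\rho_k(h)$-approximate solution.*

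*Proof.* Let $x^*$ be optimal and $y=f(x^*)$. Choose $A$ with $Ay=\mathbf 1$ and $R(A,y)\le(1+\epsilon)\rho_k(h)$, and take $B,B'$ from Lemma 3.1. For minimization, some $x\in P$ satisfies

$$Af(x)\le Bf(x)\le(1+\epsilon)By\le(1+\epsilon)^2Ay.$$

With $z=f(x)/(1+\epsilon)^2$, we obtain $h(f(x))\le(1+\epsilon)^{2c}h(z)\le(1+\epsilon)^{2c}R(A,y)h(y)$.

For maximization, some $x\in P$ satisfies $Af(x)\ge B'f(x)\ge Ay/(1+\epsilon)^2$. With $z=(1+\epsilon)^2f(x)$, we obtain $h(y)\le R(A,y)h(z)\le(1+\epsilon)^{2c}R(A,y)h(f(x))$. □

**Theorem 3.3.** *Let $\Pi$ be $k$-tractable, and let $h$ be admissible and evaluable with $\rho_k(h)<\infty$. Then $\Pi(h)$ can be approximated within $(1+\epsilon)\rho_k(h)$ in time polynomial in the input size and $1/\epsilon$.*

*Proof.* The family $\mathcal B$ has polynomially many members, each of polynomial size, so $P$ can be computed in the stated time. Return the member of $P$ with the best approximately evaluated objective. Evaluation loses at most a further factor $(1+\epsilon)^2$. Dividing $\epsilon$ by a constant that depends on $c$ gives the claim. □

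## 4. The Matching Hardness Result

Fix $k\ge1$ and a sense. We now construct a $k$-tractable problem $\Pi_k$ for which Theorem 3.3 is tight for every $h$.

### 4.1. Formulation of the Problem

A *template* consists of integers $m\ge1$ and $L\ge4m$ and an explicit table. For every $G\in\{0,\dots,L\}^{k\times m}$, the table lists a positive rational vector $z^G$ with

$$Gz^G\le G\mathbf 1\quad\text{(minimization)},\qquad Gz^G\ge G\mathbf 1\quad\text{(maximization)}.\tag{2}$$

Let $Z$ be the set of listed vectors and let $\delta=m/L\le1/4$. Let $M$ be the least positive integer such that all entries of these vectors lie in $[1/M,M]$.

**Lemma 4.1.** *For every $A\in\mathbb R_+^{k\times m}$ there is $z\in Z$ with $Az\le(1+\delta)A\mathbf 1$ (minimization) or $Az\ge(1-\delta)A\mathbf 1$ (maximization).*

*Proof.* Zero rows impose no condition, and the other rows may be scaled to sum to one. For minimization, let $G=\lceil LA\rceil$, rounded entrywise. In each nonzero row $j$,

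$$(Az^G)_j\le(Gz^G)_j/L\le(G\mathbf 1)_j/L\le1+m/L.$$

For maximization, use $G=\lfloor LA\rfloor$ in the same way. □

An instance of $\Pi_k$ consists of a template, a CNF formula $\varphi$ in $n\ge1$ variables, a prime

$$q\ge3M^3(k+1)^2n^2/\delta^2,\tag{3}$$

and the number $d=mq^2$ written in unary. Instances can be recognized in polynomial time. Put $N=3Mq$ and $b=\delta q/M$. By (3) and the choice of $M$,

$$N\le q^2,\qquad(k+1)n\sqrt N\le b\le\delta q,\qquad b\le\delta z_iq\quad\text{for all }z\in Z\text{ and all }i.\tag{4}$$

The ground set $E$ is the disjoint union of $m$ *blocks* $E_1,\dots,E_m$, each a copy of $\mathbb F_q\times\mathbb F_q$. For an assignment $\sigma\in\{0,1\}^n$, let $\Gamma_i(\sigma)\subseteq E_i$ be the graph of the polynomial $\sum_{l=1}^n\sigma_lt^{l-1}$. It has $q$ elements. The *encoding* of $\sigma$ is $\Gamma(\sigma)=\bigcup_i\Gamma_i(\sigma)$. The feasible set $X$ is defined as follows.

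- *Minimization.* A set $x\subseteq E$ is a *decoy* if, for some $z\in Z$, we have $|x\cap E_i|\ge(1-3\delta)z_iq$ for all $i$. The feasible solutions are the decoys and the supersets of encodings of satisfying assignments of $\varphi$.
- *Maximization.* A set $x\subseteq E$ is a *decoy* if, for some $z\in Z$, we have $|x\cap E_i|\le(1+5\delta)z_iq$ for all $i$. The feasible solutions are the decoys and the subsets of encodings of satisfying assignments of $\varphi$.

In the first case $X$ contains $E$ and is closed under taking supersets. In the second it contains $\varnothing$ and is closed under taking subsets.

### 4.2. An FPTAS for k Objectives

Let $C\in\mathbb Q_+^{k\times E}$ be arbitrary. Write $C_e$ for its columns and $C(T)=\sum_{e\in T}C_e$. For $\mu\in\mathbb R_+^k$, the *$\mu$-weight* of $e$ is $\mu^TC_e$. Let $U_i(\mu)$ consist of the $N$ elements of $E_i$ of smallest (minimization) or largest (maximization) $\mu$-weight, with ties broken by a fixed order. Call an assignment $\sigma$ *exposed* if

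$$|\Gamma_i(\sigma)\cap U_i(\mu)|>b/k\quad\text{for some }i\text{ and some }\mu\in\mathbb R_+^k.$$

**Lemma 4.2.** *The exposed assignments can be listed in polynomial time.*

*Proof.* The set $U_i(\mu)$ is determined by the signs of $\mu^T(C_e-C_{e'})$ for $e,e'\in E_i$. The possible sign vectors correspond to faces of an arrangement of at most $q^4$ hyperplanes in $\mathbb R^k$, so there are $q^{O(k)}$ of them. They can be enumerated by inserting the hyperplanes one at a time and testing each extension by linear programming. Since $b/k>n\sqrt N$ by (4), applying Lemma A.1 (see appendix) to each resulting set lists all exposed assignments. □

The next lemma is the core of the construction. If an encoding has few elements among the best ones in every direction $\mu$, its part in each block can be exchanged for other elements at a proportional cost. The template then supplies proportions that make the exchange worthwhile.

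**Lemma 4.3.** *If $\sigma$ is not exposed, there is a decoy $x$ with $C(x)\le C(\Gamma(\sigma))$ (minimization) or $C(x)\ge C(\Gamma(\sigma))$ (maximization).*

*Proof.* Write $\Gamma_i=\Gamma_i(\sigma)$.

*Minimization.* Let $A$ have columns $a_i=C(\Gamma_i)$, and take $z$ from Lemma 4.1. Put $s_i=(1-2\delta)z_iq$, so that $s_i\le N$.

Fix $i$ and $\mu\ge0$, and let $\tau$ be the largest $\mu$-weight in $U_i(\mu)$. At least $q-b/k\ge(1-\delta)q$ elements of $\Gamma_i$ lie outside $U_i(\mu)$, so $\mu^Ta_i\ge(1-\delta)q\tau$. Spreading mass $s_i$ evenly over $U_i(\mu)$ gives a vector $\xi\in[0,1]^{E_i}$ with

$$\mu^TC\xi\le s_i\tau\le\frac{1-2\delta}{1-\delta}\,z_i\,\mu^Ta_i\le\frac{z_i\,\mu^Ta_i}{1+\delta}.$$

Such a vector exists for every $\mu$. Lemma A.2 and (4) therefore give $T_i\subseteq E_i$ with

$$C(T_i)\le\frac{z_ia_i}{1+\delta},\qquad|T_i|\ge s_i-(k+1)\ge(1-3\delta)z_iq.$$

The set $x=\bigcup_iT_i$ is a decoy, and $C(x)\le Az/(1+\delta)\le A\mathbf 1=C(\Gamma(\sigma))$.

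*Maximization.* Here a few elements may carry most of the profit, so we retain them. Let $\mu^1,\dots,\mu^k$ be the unit vectors and put $H_i=\Gamma_i\cap\bigcup_jU_i(\mu^j)$. Then $|H_i|\le b$. Let $A$ have columns $a_i=C(\Gamma_i\setminus H_i)$, and take $z$ from Lemma 4.1. Put $s_i=(1+3\delta)z_iq$, so that $s_i\le2Mq\le N-q$.

Fix $i$ and $\mu\ge0$, and let $\tau$ be the smallest $\mu$-weight in $U_i(\mu)$. Consider $e\in\Gamma_i\setminus H_i$. For each $j$, all $N$ elements of $U_i(\mu^j)$ have $\mu$-weight at least $\mu_jC_{je}$, so $\mu_jC_{je}\le\tau$. Hence $e$ has $\mu$-weight at most $k\tau$. At most $b/k$ elements of $\Gamma_i$ lie in $U_i(\mu)$, and the others have $\mu$-weight at most $\tau$. It follows that

$$\mu^Ta_i\le q\tau+b\tau\le(1+\delta)q\tau.$$

Spreading mass $s_i$ evenly over $U_i(\mu)\setminus H_i$ gives a vector $\xi\in[0,1]^{E_i\setminus H_i}$ with

$$\mu^TC\xi\ge s_i\tau\ge\frac{1+3\delta}{1+\delta}\,z_i\,\mu^Ta_i\ge\frac{z_i\,\mu^Ta_i}{1-\delta},$$

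where the last step uses $\delta\le1/3$. Lemma A.2 gives $T_i\subseteq E_i\setminus H_i$ with $C(T_i)\ge z_ia_i/(1-\delta)$ and $|T_i|\le s_i+k+1$. By (4), $|T_i\cup H_i|\le(1+5\delta)z_iq$. Thus $x=\bigcup_i(T_i\cup H_i)$ is a decoy, and

$$C(x)\ge\sum_iC(H_i)+\frac{Az}{1-\delta}\ge\sum_iC(H_i)+A\mathbf 1=C(\Gamma(\sigma)).\qquad\square$$

**Lemma 4.4.** *The problem $\Pi_k$ is $k$-tractable. Moreover, membership in $X$ can be tested in polynomial time, and every linear function with rational coefficients of arbitrary signs can be optimized exactly over $X$ in polynomial time.*

*Proof.* Since $C\ge0$, every feasible solution is weakly dominated by a decoy or by the encoding of a satisfying assignment. By Lemma 4.3, only encodings of exposed assignments are needed. We list these by Lemma 4.2 and keep those that satisfy $\varphi$. It remains to compute an approximate frontier of the decoys.

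We use dynamic programming with trimming. For each $z\in Z$, scan $E$ block by block, deciding for each element whether to take it. The state of a partial solution is the number of elements taken from the current block. At the end of a block, discard the states that violate its cardinality bound. After each element, keep one partial solution per state and per cell of a geometric grid of ratio $1+\epsilon/(2d)$ in objective space, treating zero as a separate class in each coordinate. For fixed $k$, polynomially many cells are relevant. By induction, the total loss in each objective is at most a factor $(1+\epsilon/(2d))^d\le1+\epsilon$. Hence $\Pi_k$ is $k$-tractable.

For a single nonnegative objective, take all rows of $C$ equal. A best decoy is found by sorting each block, so the optimum is found exactly. Negative coefficients are first replaced by zero, and their elements are afterwards added to the solution (minimization) or deleted from it (maximization). This is valid by the closure property of $X$. Negating the objective handles the opposite direction.

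For membership, it is easy to test whether $x$ is a decoy. Suppose that it is not. For minimization, some block has $|x\cap E_i|\le N$, and Lemma A.1 lists all $\sigma$ with $\Gamma_i(\sigma)\subseteq x$, because $q>n\sqrt N$. For maximization, some block has $|x\cap E_i|>b\ge n$, and interpolation leaves at most one candidate $\sigma$. In both cases we check the candidates directly. □

### 4.3. Hardness for More Than k Objectives

We can now prove the main theorem.

**Theorem 4.5.** *Fix $k\ge1$ and a sense. The problem $\Pi_k$ is $k$-tractable. For every $m$, every admissible $h\colon\mathbb R_{>0}^m\to\mathbb R_{>0}$, and every constant $r$ with $1\le r<\rho_k(h)$, it is NP-hard to approximate $\Pi_k(h)$ within $r$.*

*Proof.* The first statement is part of Lemma 4.4. Choose $r'$ with $r<r'<\rho_k(h)$, and choose $y>0$ with $R(A,y)>r'$ for all $A$. Take $L\ge4m$ so large that $\delta=m/L$ satisfies

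$$(1-3\delta)^cr'>r\quad\text{and}\quad(1+6\delta)^{-c}r'>r.$$

Let $\circ$ denote the componentwise product. For each $G\in\{0,\dots,L\}^{k\times m}$, apply the choice of $y$ to $A=G\operatorname{diag}(y)^{-1}$. This gives a vector $z^G>0$ that satisfies (2) and

$$h(y\circ z^G)>r'h(y)\quad\text{(minimization)},\qquad h(y\circ z^G)<h(y)/r'\quad\text{(maximization)}.\tag{5}$$

The finitely many inequalities (5) survive small perturbations, since $h$ is continuous. Condition (2) does not involve $y$, and it survives when $z^G$ is decreased (minimization) or increased (maximization). We may therefore take $y$ and all $z^G$ rational. The resulting template depends only on $k$, $h$, $r$, and the sense.

Given a formula $\varphi$, choose a prime $q=O(n^2)$ satisfying (3). This defines an instance of $\Pi_k$ in polynomial time.

For minimization, let $f_i(x)=y_i|x\cap E_i|/q$, which is positive on $X$. Every encoding has value $h(y)$. Every decoy satisfies $f(x)\ge(1-3\delta)\,y\circ z$ for some $z\in Z$, so

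$$h(f(x))\ge(1-3\delta)^ch(y\circ z)>r\,h(y).$$

For maximization, let $f_i(x)=y_i(|x\cap E_i|+b)/q$. Every encoding has value at least $h(y)$. By (4), every decoy satisfies $f(x)\le(1+6\delta)\,y\circ z$ for some $z\in Z$, so

$$h(f(x))\le(1+6\delta)^ch(y\circ z)<h(y)/r.$$

If $\varphi$ is satisfiable, no decoy is an $r$-approximate solution. If $\varphi$ is unsatisfiable, every feasible solution is a decoy. Testing whether an $r$-approximate solution is a decoy thus decides satisfiability. □

**Corollary 4.6.** *Let $h$ be admissible and evaluable. If $k$ is at least the width of $h$, then $\Pi(h)$ has an FPTAS for every $k$-tractable $\Pi$. Otherwise $\Pi_k(h)$ has no polynomial-time approximation scheme unless P = NP.*

## 5. Thresholds for Min-Max, Norm, and Max-Min Objectives

By Theorems 3.3 and 4.5, the remaining questions are geometric. Several of the lower bounds come from basic solutions of linear programs.

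**Lemma 5.1.** *Let $A\in\mathbb R_+^{k\times m}$. There are $z,z'\in\mathbb R_+^m$, each with at most $k$ nonzero entries, such that*

$$Az\le A\mathbf 1,\quad\mathbf 1^Tz\ge m,\qquad Az'\ge A\mathbf 1,\quad\mathbf 1^Tz'\le m.$$

*Proof.* If $A$ has a zero column, let $z$ be $m$ times the corresponding unit vector. Otherwise let $z$ be a vertex maximizing $\mathbf 1^Tz$ over the polytope $\{z\ge0:Az\le A\mathbf 1\}$. Let $z'$ be a vertex minimizing $\mathbf 1^Tz'$ over $\{z'\ge0:Az'\ge A\mathbf 1\}$. Both sets contain $\mathbf 1$, and their vertices have at most $k$ nonzero entries. □

### 5.1. Min-Max and Norm Objectives

Let $\mathbf 1_k\in\mathbb R^m$ consist of $k$ ones followed by zeros. A norm is *symmetric* if it is invariant under permutations of the coordinates.

**Theorem 5.2.** *Consider minimization with $1\le k\le m$.*

(a) *If $h(y)=\max_iy_i$, then $\rho_k(h)=\lceil m/k\rceil$.*

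(b) *If $h$ is a monotone symmetric norm and $\beta=m\,h(\mathbf 1_k)/(k\,h(\mathbf 1))$, then $\beta\le\rho_k(h)\le\beta+1$.*

(c) *If $h$ is the $l_p$ norm with $1\le p<\infty$, then $(m/k)^{1-1/p}\le\rho_k(h)\le\lceil m/k\rceil^{1-1/p}$.*

*Proof.* Let $g=\lceil m/k\rceil$ and let $J_j=\{i:i\equiv j\bmod k\}$ for $j=1,\dots,k$. Each of these groups has at most $g$ members.

(a) The $k$ constraints $\sum_{i\in J_j}z_i/y_i\le|J_j|$ imply $z\le gy$, which gives the upper bound. For the lower bound, take $y=\mathbf 1$ and any $A\ge0$ with $A\mathbf 1=\mathbf 1$. Each row has at most $g-1$ entries larger than $1/g$. Since $k(g-1)<m$, some column has no such entry. The vector $z$ with entry $g$ in that position and zeros elsewhere satisfies $Az\le\mathbf 1$.

(b) Take $y=\mathbf 1$ and $z$ from Lemma 5.1. Averaging over the permutations of $k$ coordinates that contain the support of $z$ gives $h(z)\ge(m/k)h(\mathbf 1_k)$. This is the lower bound.

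For the upper bound, assume $y_1\ge\dots\ge y_m$ and let the rows of $A$ be the incidence vectors of the groups. Put $S=\mathbf 1^Ty$ and $Y_j=\sum_{i\in J_j}y_i$. For $t\ge1$, the entry $y_{j+tk}$ is at most the average of $y_{(t-1)k+1},\dots,y_{tk}$, so $Y_j\le y_j+S/k$. A vertex of $\{z\ge0:Az\le Ay\}$ has at most one nonzero entry in $J_j$, and that entry equals $Y_j$. By convexity, every $z$ in this polytope satisfies

$$h(z)\le h(Y_1,\dots,Y_k,0,\dots,0)\le h(y)+(S/k)\,h(\mathbf 1_k)\le(1+\beta)\,h(y).$$

The last step uses $h(y)\ge(S/m)h(\mathbf 1)$, which again follows by averaging.

(c) The lower bound follows from (b). With the same matrix $A$, each group satisfies

$$\sum_{i\in J_j}z_i^p\le\Big(\sum_{i\in J_j}y_i\Big)^p\le g^{p-1}\sum_{i\in J_j}y_i^p.$$

Summing over $j$ gives the upper bound. □

### 5.2. Max-Min and Product Maximization

Now consider maximization with $k<m$ and $y=\mathbf 1$. The vector $z'$ of Lemma 5.1 has a zero entry, so both $\min_iz'_i$ and $\prod_iz'_i$ vanish. The minimum and the product therefore have infinite threshold. Together with Theorem 5.2(a), this gives the following consequence of Theorem 4.5.

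**Corollary 5.3.** *For every $k\ge1$, there is a $k$-tractable minimization problem for which minimizing the largest of $k+1$ objectives is NP-hard to approximate within any constant below 2. There is also a $k$-tractable maximization problem for which maximizing the minimum, or the product, of $k+1$ objectives is NP-hard to approximate within any constant. Unless P = NP, neither problem is $(k+1)$-tractable.*

## 6. Thresholds for Minimizing Products and Sums of Products

A product of $m$ objectives has width $m$ under maximization, by §5.2. Under minimization it has width one, because it is quasi-concave. The next theorem shows that the known sufficient condition of quasi-concavity is also necessary.

**Theorem 6.1.** *For minimization, an admissible function has width one if and only if it is quasi-concave.*

*Proof.* Let $h$ be quasi-concave and $y>0$. The set $K=\{z>0:h(z)>h(y)\}$ is open and convex, and it does not contain $y$. If it is empty, every row $a^T\ge0$ has $R(a^T,y)=1$. Otherwise there is a vector $a$ with $a^Tz>a^Ty$ on $K$. Since $K$ is closed under increasing coordinates, $a\ge0$, and $R(a^T,y)=1$.

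Conversely, let $h$ have width one and let $y$ be a convex combination of $z,z'>0$. Lemma 2.4 gives $a\ge0$ with $R(a^T,y)=1$. At least one of $a^Tz$ and $a^Tz'$ is at most $a^Ty$. Hence $\min\{h(z),h(z')\}\le h(y)$. □

**Theorem 6.2.** *Let $h(y)=\sum_{l=1}^s\prod_{i\in I_l}y_i$, where $I_1,\dots,I_s$ partition the coordinates into sets of size $p\ge2$. For minimization and $1\le k\le s$,*

$$(s/k)^{p-1}\le\rho_k(h)\le\lceil s/k\rceil^{p-1}.$$

*In particular, $h$ has width $s$.*

*Proof.* Let $u_l(z)$ be the geometric mean of the entries of $z$ in $I_l$, so that $h=\sum_lu_l^p$. Given $y$, the arithmetic–geometric mean inequality gives

$$u_l(z)\le\frac{u_l(y)}p\sum_{i\in I_l}\frac{z_i}{y_i},$$

with equality at $z=y$. Divide the $s$ terms into $k$ groups of size at most $g=\lceil s/k\rceil$. For each group $J$, let a row of $A$ be the sum of these linear upper bounds over $l\in J$. Then $Az\le Ay$ implies

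$$\sum_{l\in J}u_l(z)^p\le\Big(\sum_{l\in J}u_l(y)\Big)^p\le g^{p-1}\sum_{l\in J}u_l(y)^p,$$

which proves the upper bound.

For the lower bound, take $y=\mathbf 1$. Given $A$, add up the columns in each $I_l$ and apply Lemma 5.1 to the resulting $k\times s$ matrix. We get $t\ge0$ with at most $k$ nonzero entries and $\mathbf 1^Tt\ge s$. The vector with $z_i=t_l$ for $i\in I_l$ satisfies $Az\le A\mathbf 1$ and $h(z)=\sum_lt_l^p\ge k(s/k)^p$, while $h(\mathbf 1)=s$. □

For example, an FPTAS for two objectives yields an FPTAS for minimizing $f_1f_2+f_3f_4$. Exact linear optimization guarantees the ratio $2+\epsilon$ for this objective and, unless P = NP, no constant below 2.

## 7. Thresholds for Robust Weighted Multiobjective Optimization

Let $W$ be a nonempty compact subset of $\Delta=\{w\in\mathbb R_+^m:\mathbf 1^Tw=1\}$. The robust weighted model of Hu and Mehrotra (2012), treated for discrete problems by Mittal and Schulz (2013a, §6), minimizes $h_W(y)=\max_{w\in W}w^Ty$. For maximization we put $h_W(y)=\min_{w\in W}w^Ty$. Both functions are admissible with $c=1$.

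The *nonnegative rank* of $W$ is the least number of vectors in $\mathbb R_+^m$ whose conic hull contains $W$. For a polytope, this is the nonnegative rank of the matrix of its vertices. The same matrix parameter governs the size of extended formulations (Yannakakis 1991).

**Theorem 7.1.** *In either sense, the width of $h_W$ equals the nonnegative rank of $W$.*

*Proof.* Suppose that $W$ lies in the conic hull of the rows of $A\in\mathbb R_+^{k\times m}$. Then $Az\le Ay$ implies $w^Tz\le w^Ty$ for all $w\in W$, and likewise with both inequalities reversed. Hence $\rho_k(h_W)=1$.

Conversely, suppose that $\rho_k(h_W)=1$ for minimization. We apply Lemma 2.4 at $y=\mathbf 1$, where every $w\in W$ gives the value one. It yields $A\in\mathbb R_+^{k\times m}$ with $A\mathbf 1=\mathbf 1$ and

$$\max\{w^Tz:z\ge0,\ Az\le\mathbf 1\}\le1\quad\text{for all }w\in W.$$

By linear programming duality, each $w\in W$ has a vector $\lambda\ge0$ with $A^T\lambda\ge w$ and $\mathbf 1^T\lambda\le1$. The entries of $A^T\lambda$ sum to $\mathbf 1^T\lambda\le1$, whereas those of $w$ sum to one. Therefore $A^T\lambda=w$, and $W$ lies in the conic hull of the rows of $A$. For maximization, duality gives $A^T\lambda\le w$ and $\mathbf 1^T\lambda\ge1$, with the same conclusion. □

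**Corollary 7.2.** *Suppose that P ≠ NP and that $h_W$ is evaluable. Then $\Pi(h_W)$ has an FPTAS for every $k$-tractable $\Pi$ if and only if $k$ is at least the nonnegative rank of $W$.*

We apply these results to three kinds of weight sets, under minimization.

1. *Full-dimensional weight sets.* If $W$ has an interior point relative to $\Delta$, it spans $\mathbb R^m$. The width is then $m$, however small $W$ is.

2. *A disc of weights.* Let $m\ge3$ and $\theta_i=2\pi i/m$. Let $W$ consist of the vectors
$$w_i(u)=(1+u_1\cos\theta_i+u_2\sin\theta_i)/m,\qquad u_1^2+u_2^2\le1.$$
Then $h_W$ depends on only three linear forms. The choice $u=-(\cos\theta_j,\sin\theta_j)$ gives a weight vector that vanishes exactly in coordinate $j$, so $W$ contains $m$ different supports. A cone generated by $k$ nonnegative vectors contains at most $2^k$ supports. The width is thus at least $\log_2m$. On the other hand, the unit disc lies in the regular $m$-gon $\{u:w(u)\ge0\}$. The vectors $w(u)$ at its vertices form a slack matrix of that polygon, which has nonnegative rank $O(\log m)$ (Ben-Tal and Nemirovski 2001, Fiorini et al. 2012). Hence the width is $\Theta(\log m)$.

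3. *Box weight sets.* Let $W=\{w\in\Delta:w\le\mathbf 1/\ell\}$ for an integer $1\le\ell\le m$. Then $h_W$ is the average of the $\ell$ largest objectives, and
$$\rho_k(h_W)=\frac m{\max\{k,\ell\}}\quad\text{if }k\le\ell\text{ or }k\text{ divides }m.$$
The lower bound is Theorem 5.2(b). The single row $\mathbf 1^T$ gives $h_W(z)\le\mathbf 1^Ty/\ell\le(m/\ell)h_W(y)$, a ratio known from Kasperski and Zieliński (2013). If $k$ divides $m$, use the incidence vectors of $k$ equal groups. Any $\ell$ entries of $z$ then sum to no more than some $\ell m/k$ or fewer entries of $y$, so $h_W(z)\le(m/k)h_W(y)$. In particular, an FPTAS for $\ell$ objectives guarantees no better ratio than an FPTAS for one.

## 8. Equal Cardinalities and Rational Objective Functions

The hierarchy collapses in two familiar settings, which helps explain why it is not seen in the standard examples. The *exact problem* of $\Pi$ asks, given $\gamma\in\mathbb Z_+^d$ and $K\in\mathbb Z_+$, for an $x\in X$ with $\gamma^Tx=K$ or the assertion that none exists. If it is solvable in pseudo-polynomial time, then $\Pi$ is $k$-tractable for all $k$ (Papadimitriou and Yannakakis 2000). Part (a) below uses the well-known device of complementary costs; see, for example, Grandoni et al. (2014).

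**Lemma 8.1.** *The exact problem of $\Pi$ is solvable in pseudo-polynomial time in each of the following cases.*

(a) *$\Pi$ is 2-tractable, and all feasible solutions of an instance have the same cardinality.*

(b) *There is an FPTAS for minimizing $f_1/f_2+f_3/f_4$ over $X$, for positive affine functions $f_i$ with nonnegative coefficients.*

*Proof.* Let $D=\max_j\gamma_j$.

(a) Compute a frontier for the costs $\gamma$ and $D\mathbf 1-\gamma$ with $\epsilon=1/(Dd+1)$. Both objectives take integer values in $[0,Dd]$, so approximate domination is exact domination. Their sum is constant on $X$. The frontier therefore contains a solution for every attainable value of $\gamma^Tx$.

(b) Put $u=\gamma^Tx+1$ and $v=K+1$. The function $u/v+v/u=2+(u-v)^2/(uv)$ equals 2 if $\gamma^Tx=K$. Otherwise it is at least $2+1/((Dd+1)(K+1))$. The FPTAS distinguishes these cases in pseudo-polynomial time. □

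Thus the hypothesis on the exact problem in Mittal and Schulz (2013a) is necessary for minimizing sums of ratios. For an admissible and evaluable function, tractability for as many objectives as its width is enough.

## 9. Conclusion

We have determined the best approximation ratio that an FPTAS for $k$ objectives guarantees for an admissible and evaluable combination of any fixed number of objectives, assuming P ≠ NP. Enumerating $k$ nonnegative combinations of the objectives is optimal in the worst case, and each additional objective is a strictly stronger requirement.

Two questions remain open. Minimum $s$-$t$ cut separates the first level of the hierarchy from the second, and it would be interesting to find a classical problem that separates the second from the third. We have also not evaluated (1) exactly for the $l_p$ norm when $1<p<\infty$ and $k$ does not divide $m$.

## Appendix

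**Lemma A.1 (Sudan 1997).** *Let $q\ge n$ be prime and let $U\subseteq\mathbb F_q^2$ have at most $N\le q^2$ points. The polynomials of degree less than $n$ whose graphs contain more than $n\sqrt N$ points of $U$ can be listed deterministically in time polynomial in $q$.*

*Proof.* Let $D=\lfloor\sqrt N\rfloor$. Since $(D+1)^2>N$, Gaussian elimination finds a nonzero polynomial $Q(t,u)$ that has degree at most $D$ in each variable and vanishes on $U$. Let $p$ be one of the polynomials sought. Then $Q(t,p(t))$ has degree at most $nD$ and more than $nD$ roots, so it is the zero polynomial. Hence $u-p(t)$ divides $Q$. There are at most $D$ such factors. The root-finding procedure of Roth and Ruckenstein (2000), with exhaustive search for univariate roots, finds them deterministically in time polynomial in $q$. Each candidate is then checked against $U$. □

**Lemma A.2.** *Let $F$ be a finite set, $C\in\mathbb R_+^{k\times F}$, $u\in\mathbb R^k$, and $\Xi=\{\xi\in[0,1]^F:\mathbf 1^T\xi=s\}$.*

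1. *If every $\mu\ge0$ has a $\xi\in\Xi$ with $\mu^TC\xi\le\mu^Tu$, then some $T\subseteq F$ satisfies $C(T)\le u$ and $|T|\ge s-(k+1)$.*
2. *If every $\mu\ge0$ has a $\xi\in\Xi$ with $\mu^TC\xi\ge\mu^Tu$, then some $T\subseteq F$ satisfies $C(T)\ge u$ and $|T|\le s+(k+1)$.*

*Proof.* 1. The set $C\Xi+\mathbb R_+^k$ is nonempty, closed, and convex. If it did not contain $u$, some $\mu$ would satisfy $\mu^Tu<\mu^Tv$ for all of its points $v$. Such a $\mu$ is nonnegative, which contradicts the hypothesis. The polytope $\{\xi\in\Xi:C\xi\le u\}$ is therefore nonempty. It has only $k+1$ constraints besides the variable bounds, so a vertex has at most $k+1$ fractional entries. Rounding them down gives $T$.

2. Apply the same argument to $C\Xi-\mathbb R_+^k$ and round up. □

## References

Bazgan C, Ruzika S, Thielen C, Vanderpooten D (2022) The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory Comput. Systems* 66:395–415.

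Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26(2):193–205.

Buchheim C (2020) A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. *Discrete Appl. Math.* 285:591–593.

Büsing C, Goetzmann K-S, Matuschke J, Stiller S (2012) Reference point methods and approximation in multicriteria optimization. arXiv:1207.3165.

Chassein A, Goerigk M (2016) On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754.

Chassein A, Goerigk M, Kasperski A, Zieliński P (2018) Approximating multiobjective combinatorial optimization problems with the OWA criterion. arXiv:1804.03594.

Diakonikolas I, Yannakakis M (2008) Succinct approximate convex Pareto curves. *Proc. 19th Annual ACM-SIAM Sympos. Discrete Algorithms*, 74–83.

Dobzinski S, Vondrák J (2012) From query complexity to computational complexity. *Proc. 44th Annual ACM Sympos. Theory Comput.*, 1107–1116.

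Fiorini S, Rothvoß T, Tiwary HR (2012) Extended formulations for polygons. *Discrete Comput. Geom.* 48(3):658–668.

Glaßer C, Reitwießner C, Schmitz H, Witek M (2010) Hardness and approximability in multi-objective optimization. Report TR10-031, Electronic Colloquium on Computational Complexity.

Goyal V, Ravi R (2013) An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Oper. Res. Lett.* 41(2):191–196.

Grandoni F, Ravi R, Singh M, Zenklusen R (2014) New approaches to multi-objective optimization. *Math. Programming* 146:525–554.

Helfrich S, Herzel A, Ruzika S, Thielen C (2024) Using scalarizations for the approximation of multiobjective optimization problems: Towards a general theory. *Math. Methods Oper. Res.* 100:27–63.

Hu J, Mehrotra S (2012) Robust and stochastically weighted multiobjective optimization models and reformulations. *Oper. Res.* 60(4):936–953.

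Kasperski A, Zieliński P (2013) Combinatorial optimization problems with uncertain costs and the OWA criterion. arXiv:1305.5339.

Mittal S, Schulz AS (2013a) A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Oper. Res.* 61(2):386–397.

Mittal S, Schulz AS (2013b) An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Programming* 141:103–120.

Papadimitriou CH, Yannakakis M (2000) On the approximability of trade-offs and optimal access of Web sources. *Proc. 41st Annual IEEE Sympos. Foundations Comput. Sci.*, 86–92.

Roth RM, Ruckenstein G (2000) Efficient decoding of Reed–Solomon codes beyond half the minimum distance. *IEEE Trans. Inform. Theory* 46(1):246–257.

Sudan M (1997) Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity* 13(1):180–193.

Vassilvitskii S, Yannakakis M (2005) Efficiently computing succinct trade-off curves. *Theoret. Comput. Sci.* 348(2–3):334–356.

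Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3):441–466.
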